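# Adaptive Output Feedback under Measured Exogenous Signals Can Defeat Every Continuous Finite-Order Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work shows that universal adaptive control cannot be extended from state feedback to output feedback with finitely many continuous controller states. A plant is constructed with three states, quadratic nonlinearities, one linearly entering parameter, and a smooth bounded exogenous signal that is measured but not known in advance. Static output feedback stabilizes it when the parameter is known, and one integrator regulates it when the state is measured. With neither, no continuous controller of finite order keeps the state bounded for all parameters, signals, and initial states. A controller that stores the whole past does. For a second family of plants, with a contraction metric and a nonlinearity of degree $d\ge4$, the least order that achieves boundedness lies between $d-2\sqrt d$ and $d-2\sqrt d+5$. Controllers may be time-varying and may be reset at prescribed times.

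## I. Introduction

Certainty equivalence promises that a controller for each model, together with a parameter estimator, yields a controller for the uncertain plant. Lopez and Slotine [1] pursued this promise for general linearly parameterized systems with measured state. Their *universal* adaptation law starts from an unmatched control Lyapunov function (uclf) or an unmatched control contraction metric (uccm), that is, a family of clf's or contraction metrics indexed by the parameter. It uses $p+1$ integrators for $p$ parameters and evaluates the model only at the current time. They list output feedback with adaptive observers among the extensions of interest. This work will show that no such extension holds in the same generality, whatever finite number of integrators is allowed.

With measured state, designs for unmatched uncertainties include adaptive clf's [2], dynamic adaptation gains [1], [3], and event-triggered least squares [4]. The last needs no matching, growth, or excitation condition and has a finite-dimensional implementation. With partial measurements, global designs exploit structure such as the output-feedback form [5] or hidden dynamics that can be dominated [6]. The counterexamples of Mazenc, Praly, and Dayawansa [7] concern known plants whose hidden states escape in finite time. That mechanism is absent here, since every model is stabilizable by static output feedback.

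Finite-dimensional representations are known to be impossible for some exact filtering and learning problems [8], [9], and limited memory slows regression [10]. These results concern estimation, and stabilization does not ordinarily require exact estimates. Limits on stabilization itself were found by Guo [11] and by Li and Xie [12]. They showed that a scalar discrete-time plant with an unknown coefficient and unmeasured noise is stabilizable exactly when its growth exponent is below $4$. Liu [13] recently treated unknown exponents. Those thresholds apply to all causal controllers and do not involve the controller's order.

The main contribution of this work is a plant, with exact measurements, that causal adaptive output feedback can regulate but no continuous finite-order controller can keep bounded. We know of no earlier example of this kind. The proof combines the nested-interval adversary used in worst-case arguments such as [12] with Lebesgue's covering theorem. A controller with $N$ states must confuse a continuum of exogenous signals. Because the signal passes through unknown dynamics, the forgotten part acts as noise.

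The second contribution quantifies this effect on a family with an uccm. Order $N$ fails at growth exponent $(1+\sqrt{N+1})^2$, and order $N+4$ achieves boundedness at every smaller exponent. The case $N=0$ gives the exponent $4$ of [11], [12]. Both lower bounds are worst-case over the exogenous signal. No stability theorem of [1] is used.

*Notation:* The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$, and $|I|$ is the length of an interval $I$. The planar rotation through $\phi$ is $R(\phi)$, and $e_1=(1,0)^\top$.

## II. Problem Formulation

Consider systems

$$\dot x=f(x,w,t)-\Delta(x,w,t)^\top\theta+B(x,w,t)u,\qquad x=(y,z),\tag{1}$$

where the constant $\theta$ is unknown, $y$ and $w$ are measured, and $z$ is not. A signal $w$ is *admissible* if it is smooth, its components lie in $[0,1]$, and each of its derivatives is bounded. For each admissible signal, the plants below have the form studied in [1] and are locally Lipschitz uniformly in time.

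**Definition 1.** A *controller of order $N$* is a system

$$\dot\xi=g(t,\xi,y,w),\qquad u=\alpha(t,\xi,y,w),\qquad \xi\in\mathbb R^N,\tag{2}$$

where $g$ and $\alpha$ are continuous, and locally Lipschitz in $(\xi,y)$. The initial value $\xi(0)$ is any function of $y(0)$. At prescribed times $t_i$ with no finite accumulation point, the state may be reset to $r_i(\xi(t_i^-),y(t_i))$, with each $r_i$ continuous.

**Definition 2.** A controller *bounds* the plant over $\Theta$ if, for every $\theta\in\Theta$, initial state, and admissible signal, the closed-loop solution exists on $[0,\infty)$ and $x$ is bounded.

No bound is imposed on $\xi$, $u$, or the gains. The controller may be tailored to $f,\Delta,B$, and $\Theta$, but it must serve every admissible signal. Definition 1 covers adaptive observers, filter banks, and dynamic gains built from finitely many locally Lipschitz differential equations. It excludes discontinuous state-triggered logic.

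## III. Lower Bounds on Controller Order

### A. Overview

Finite order is first ruled out for a quadratic plant with an uclf. The required order is then computed, up to an additive constant, for plants with an uccm. Both arguments use the following definition and a standard consequence of dimension theory, proved in the Appendix.

**Definition 3.** Fix a controller and $x(0)$. A compact interval $I$ is *unresolved at time $t$* if each $\theta\in I$ can be assigned a signal $w^\theta$ on $[0,t]$ so that the output on $[0,t]$ and the state $\xi(t)$ are the same for all $\theta\in I$.

**Lemma 1.** *Every continuous map $F:[0,\delta]^{N+1}\to\mathbb R^N$ is constant on some connected set $\mathcal C$ that contains points $v',v''$ with $|v'-v''|_\infty=\delta$.*

### B. A Plant with an Unmatched Control Lyapunov Function

Consider the system with scalar $\theta$ and dynamics

$$\begin{aligned}
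\dot y&=-y+w_4z_1,\\
\dot z_1&=-(1+w_2)z_1-\theta w_3yz_2+w_1(u-\theta y^2),\\
\dot z_2&=-z_2+\theta w_3yz_1.
\end{aligned}\tag{3}$$

The output rotates the hidden state, as in the Lorenz system, so the observer familiar from [15], [16] applies.

**Proposition 1.** *For every $\theta\in\mathbb R$ and admissible $w$:*

1. *$V=\frac12|x|^2$ is an uclf, and $u=\theta y^2$ gives $\dot V\le-V$.*
2. *A copy $\hat z$ of the $z$-equations satisfies $|\hat z(t)-z(t)|\le e^{-t}|\hat z(0)-z(0)|$.*
3. *The state feedback $u=\hat\theta y^2$, $\dot{\hat\theta}=-w_1y^2z_1$ keeps $\hat\theta$ bounded and gives $x\to0$.*

*Proof.* The rotation is skew-symmetric, which gives the second claim and

$$\dot V\le-V+w_1z_1(u-\theta y^2).$$

The first claim follows. In the third, the derivative of $V+\frac12(\hat\theta-\theta)^2$ is at most $-V$, and Barbalat's lemma applies. ∎

The third controller is the law of [1] with a constant adaptation rate. Thus the plant is easy to control if either $\theta$ or $z$ is available.

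The next lemma shows that alternating damping and rotation imprints arbitrarily many independent features of $w$ on the hidden state. Fix $N\ge0$. Let $m_i=1$ for $i<N$, let $m_N=N+1$, and put $m=\sum_i m_i=2N+1$. With $D(a)=\operatorname{diag}(e^{-a},1)$, define

$$\Pi(\phi,v)=R(m_N\phi)D(v_N)\cdots R(m_0\phi)D(v_0),\qquad p(\phi,v)=e_1^\top\Pi(\phi,v)e_1.$$

If all $v_i\ge0$, then $\|\Pi\|\le1$ and $|\partial p/\partial\phi|\le m$.

**Lemma 2.** *For every sufficiently small $\delta>0$ there is $c_0\in(0,1]$ such that*

$$\max_\phi|p(\phi,v')-p(\phi,v'')|\ge8c_0$$

*whenever $v',v''\in[0,\delta]^{N+1}$ and $|v'-v''|_\infty=\delta$.*

*Proof.* At $v=0$,

$$\frac{\partial p}{\partial v_i}=-\cos((m-i)\phi)\cos(i\phi)=-\tfrac12\big[\cos(m\phi)+\cos((m-2i)\phi)\big].$$

The frequencies $m-2i$, $0\le i\le N$, are distinct and positive, so these functions of $\phi$ are linearly independent. Hence there are $\phi_0,\dots,\phi_N$ for which $v\mapsto(p(\phi_l,v))_{l=0}^N$ has an invertible Jacobian at $0$. This map is injective on a small cube. Compactness of the set of pairs $(v',v'')$ gives $c_0$. ∎

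**Theorem 1.** *For each $N\ge0$ there are $K,T>0$ with the following property. Take any controller of order $N$ for (3), any initial state with $y(0)\ne0$, and any compact interval $I_0$ with*

$$|I_0|\,y(0)^2\ge K|x(0)|.$$

*Then there are $\theta\in I_0$ and an admissible signal for which the closed loop either escapes in finite time or satisfies $|y(jT)|\ge2^j|y(0)|$ for all integers $j\ge0$. In particular, no controller of finite order bounds (3) over any nondegenerate interval.*

*Proof.* Assume that no $\theta\in I_0$ and admissible signal cause finite escape.

*Constants.* Fix a smooth $\beta:\mathbb R\to[0,1]$ supported in $(0,1)$, with integral $\sigma>0$. Write $\beta_i(s)=\beta(s-i)$ and $\chi=\int e^{-s}\beta(s)\,ds$. Take $\delta\le\sigma$ and $c_0$ from Lemma 2, and set

$$T=2N+4,\qquad \mu=\frac{c_0}{6+6\pi m},\qquad c_1=e^{-T}\sigma c_0,$$

$$K=\max\Big\{\frac{6\pi(N+1)e^T}{\sigma},\ \frac{12}{\chi c_1},\ \frac{6}{\chi\mu c_1^2}\Big\}.\tag{4}$$

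We construct nested intervals $I_j$, unresolved at time $jT$, by extending the signals $w^\theta$ one cycle at a time. Let $y_j$ and $\xi_j$ be the common values at time $jT$. We maintain a number $X_j$ such that

$$|x(jT)|\le X_j\ \text{ for all }\theta\in I_j,\qquad |I_j|\,y_j^2\ge KX_j>0.\tag{5}$$

This holds for $j=0$ with $X_0=|x(0)|$. Assume it for $j$ and put $\epsilon=|I_j|$. Note that $\epsilon|y_j|\ge K$.

*One cycle.* In local time $s=t-jT\in[0,T]$, and for $v\in[0,\delta]^{N+1}$, use

$$w_1=\beta_0,\qquad w_2=\frac1\sigma\sum_{i=0}^Nv_i\beta_{2i+1},\qquad w_3=\frac{6\pi e^s}{\sigma\epsilon|y_j|}\sum_{i=0}^Nm_i\beta_{2i+2},\qquad w_4=\beta_{T-1}.\tag{6}$$

The pulses have disjoint supports. Their values lie in $[0,1]$ by $\delta\le\sigma$ and (4).

Until $s=T-1$ the output is $e^{-s}y_j$, whatever $\theta$ and $v$ are. The controller state at $s=T-1$ is therefore a function $F(v)$ of $v$ alone. It is continuous, by continuous dependence of solutions on parameters and continuity of the resets. By causality, $U=\int_0^1e^s\beta u\,ds$ depends on neither $\theta$ nor $v$.

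Put $h(\theta)=U-\theta\chi y_j^2$ and $\omega=6\pi\operatorname{sgn}(y_j)/\epsilon$. Integrating (3) pulse by pulse gives, for $T-1\le s\le T$,

$$e^sz=\Pi(\theta\omega,v)\big(z(jT)+h(\theta)e_1\big),\qquad e^sy=y_j+\zeta(\theta,v)\int_0^sw_4,\tag{7}$$

where $\zeta(\theta,v)$ is the first component of $e^sz$. The vector $z(jT)$ may depend on $\theta$ in an arbitrary way. Nevertheless, $\zeta(\theta,\cdot)$ is continuous for each $\theta$, and

$$|\zeta(\theta,v)-h(\theta)p(\theta\omega,v)|\le X_j.\tag{8}$$

*Choice of the observation.* Apply Lemma 1 to $F$ to obtain $\mathcal C,v',v''$. Since $h$ is affine, $|h|\ge\chi\epsilon y_j^2/6$ on one of the two outer thirds of $I_j$. On that third, $\theta\omega$ sweeps an interval of length $2\pi$. Lemma 2 therefore gives a point $\theta^*$ in it with

$$|p(\theta^*\omega,v')-p(\theta^*\omega,v'')|\ge8c_0.$$

Let $H=|h(\theta^*)|$. By (4) and (5),

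$$H\ge\chi\epsilon y_j^2/6,\qquad c_1H\ge2X_j.\tag{9}$$

The values of $h(\theta^*)p(\theta^*\omega,v)$ at $v'$ and $v''$ are at least $8c_0H$ apart. Choose $\zeta^*$ between them, at distance at least $2c_0H$ from both and from zero.

Let $I_{j+1}\subset I_j$ be a compact interval of length $\mu\epsilon$ containing $\theta^*$. For $\theta\in I_{j+1}$, (9) gives $|h(\theta)-h(\theta^*)|\le6\mu H$. Hence, for every $v$,

$$|\zeta(\theta,v)-h(\theta^*)p(\theta^*\omega,v)|\le X_j+6\mu H+6\pi m\mu H\le2c_0H.$$

Thus $\zeta^*$ lies between $\zeta(\theta,v')$ and $\zeta(\theta,v'')$. Since $\mathcal C$ is connected, some $v^\theta\in\mathcal C$ satisfies $\zeta(\theta,v^\theta)=\zeta^*$. Extend $w^\theta$ by (6) with $v=v^\theta$.

All $\theta\in I_{j+1}$ now produce the same controller state at $s=T-1$. They also have the same signal on $[T-1,T]$ and, by (7), the same output. So $I_{j+1}$ is unresolved at time $(j+1)T$.

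*Growth.* By (7) and (9),

$$|y_{j+1}|\ge e^{-T}(2\sigma c_0H-X_j)\ge c_1H\ge2|y_j|.$$

Since $X_j\le H$ and $|h|\le2H$ on $I_{j+1}$, (7) also gives $|x((j+1)T)|\le7e^{-T}H\le H$. Take $X_{j+1}=H$. Using $\epsilon H\ge\chi(\epsilon y_j)^2/6\ge\chi K^2/6$,

$$|I_{j+1}|\,y_{j+1}^2\ge\mu c_1^2(\epsilon H)H\ge KH.$$

This restores (5).

Finally, take $\theta\in\bigcap_jI_j$. Its signal $w^\theta$ is defined for all time. On every cycle it combines the same finitely many smooth pulses with uniformly bounded coefficients, so it is admissible. The last assertion of the theorem follows by taking $z(0)=0$ and $|y(0)|$ large. ∎

*Remark 1.* If $\theta$ ranges over $\mathbb R$, as in [1], then $I_0$ can be arbitrarily long. Every finite-order controller then fails from every initial state with $y(0)\ne0$, however small.

*Remark 2.* The outputs in the proof coincide at all times, so access to the entire past of $y$ does not help. Neither does access to $w$ on a fixed window $[t-\tau,t+\tau]$. To see this, insert idle intervals of length $\tau$ after the first pulse and before the last, and replace $T$ by $T+2\tau$. The proof is otherwise unchanged, provided the controller is well posed and $F$ remains continuous.

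Theorem 1 has a simple interpretation. For a known parameter, two observer states summarize the past of $w$. For an unknown parameter, the corresponding summary is a function of $\theta$. The controller must compress that function before the output reveals anything new. The uncertainty then shrinks only by the factor $\mu$ per cycle, while the term $\theta y^2$ amplifies it faster.

### C. Plants with an Unmatched Control Contraction Metric

Contraction [16], [17] does not remove the obstruction. Let $a_1,a_2,a_3:\mathbb R\to[0,1]$ be smooth, $1$-periodic, and not identically zero. Within $[0,1]$, let $a_i$ be supported in $(\frac{i-1}3,\frac i3)$. For smooth $\kappa$, scalar $w$, and $\theta\in[0,1]$, consider

$$\begin{aligned}
\dot y&=-y+a_3(t)z,\\
\dot z&=-z+\theta\dot a_1(t)z+a_1(t)w+a_2(t)\big(u-\theta\kappa(y)\big).
\end{aligned}\tag{10}$$

**Proposition 2.** *The matrix $M_\theta=\operatorname{diag}(1,e^{-2\theta a_1})$ is an uccm for (10). The feedback $u=\theta\kappa(y)$ makes (10) contracting, and a copy of the $z$-equation is an exponentially convergent observer. If $z$ is measured, then $u=\hat\theta\kappa(y)$, $\dot{\hat\theta}=-a_2\kappa(y)z-\hat\theta$ keeps $(x,\hat\theta)$ bounded.*

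*Proof.* With $\tilde z=e^{-\theta a_1}z$, the disjoint supports give

$$\dot y=-y+a_3\tilde z,\qquad \dot{\tilde z}=-\tilde z+e^{-\theta a_1}a_1w+a_2(u-\theta\kappa(y)).$$

This proves the observer claim and closed-loop contraction in $M_\theta$ at rate $\frac12$. The latter implies condition (C1) of [1, Definition 2]. Condition (C2) holds because $M_\theta$ and $B$ do not depend on $x$. For the last claim, $V_c=\frac12(y^2+\tilde z^2+(\hat\theta-\theta)^2)$ satisfies $\dot V_c\le-V_c+|\tilde z|+\frac12$. ∎

**Theorem 2.** *Let $N\ge0$ and $d_N=(1+\sqrt{N+1})^2$.*

1. *If $\kappa(y)\ge c|y|^{d_N}$ for some $c>0$ and all $y$, then no controller of order $N$ bounds (10) over $[0,1]$.*
2. *If $|\kappa(y)|\le C(1+|y|)^d$ for some $C$, some $d<d_N$, and all $y$, then a controller of order $N+4$ with periodic resets bounds (10) over $[0,1]$. Its state and input are bounded as well.*

The proof is in the Appendix.

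**Corollary 1.** *For $\kappa(y)=(1+y^2)^{d/2}$ with $d\ge4$, the least order $N^*$ of a controller that bounds (10) over $[0,1]$ satisfies*

$$d-2\sqrt d<N^*\le d-2\sqrt d+5.$$

*For $\kappa(y)=e^{y^2}$, no finite order suffices.*

*Proof.* For $d\ge4$, the inequality $d\ge d_N$ is equivalent to $N\le d-2\sqrt d$. Apply part 1 to these $N$, and part 2 to $N=\lfloor d-2\sqrt d\rfloor+1$. The function $e^{y^2}$ satisfies the hypothesis of part 1 for every $N$. ∎

*Remark 3.* The controller in part 2 uses the certainty equivalence input $u=\hat\theta\kappa(y)$. Its $N$ filter states hold the Taylor coefficients, in the parameter, of the response to $w$. For $N=0$ the signal is treated as unmeasured noise, which explains why $d_0=4$.

## IV. Control with Unbounded Memory

It remains to confirm that finite order is the cause of failure. The controller below combines the consistent-model trigger of [4] with a standard finiteness property of analytic functions. Regulators with unrestricted memory for analytic systems go back to Sontag [18].

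We use the following consequence of Frisch's theorem [19]: given a family of real-analytic functions on $\mathbb R^n$ and a closed ball, some finite subfamily has the same common zeros in that ball.

**Proposition 3.** *A causal controller that stores the past of $(y,u,w)$ achieves $x\to0$ in (3) for every $\theta\in\mathbb R$, initial state, and admissible signal. The same construction bounds (10) over $[0,1]$ for every smooth $\kappa$.*

*Proof.* For (3), put $\kappa(y)=y^2$. A hypothesis $\eta=(\vartheta,z^0)$ consists of an allowed parameter and an initial hidden state. Let $\hat z_\eta$ solve the corresponding $z$-equation, driven by the recorded $(y,u,w)$. Let $\hat y_\eta$ solve the $y$-equation from $y(0)$, driven by $\hat z_\eta$. These equations are linear with coefficients affine in $\vartheta$, so $\hat y_\eta(t)$ is an entire function of $\eta$.

Let $Z_t$ be the set of hypotheses with $\hat y_\eta=y$ on $[0,t]$. It is closed and contains the true hypothesis $\eta^*$. At time $t_i$, starting from $t_0=0$, choose $\eta_i\in Z_{t_i}$ of least norm, breaking ties lexicographically. Apply $u=\vartheta_i\kappa(y)$ until $|\hat y_{\eta_i}-y|=1$ or one time unit has passed, whichever comes first. Call that time $t_{i+1}$.

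On this interval the mismatch $u-\vartheta_i\kappa(y)$ vanishes, so $\hat z_{\eta_i}$ and $\hat y_{\eta_i}$ stay bounded. Then so do $y$, $u$, and $z$. Hence every $t_{i+1}>t_i$ is well defined.

All $\eta_i$ lie in the closed ball of radius $|\eta^*|$. By the quoted theorem, the intersections of the sets $Z_{t_i}$ with this ball are eventually constant. So eventually $\eta_i=\eta$ is constant and consistent with all the data. From then on $t_{i+1}=t_i+1$, the solution is global, and $y=\hat y_\eta$.

For (3), $\hat z_\eta\to0$, so $y\to0$ and $u\to0$. The inequality $\frac d{dt}|z|^2\le-|z|^2+(u-\theta y^2)^2$ gives $z\to0$. For (10), the equations in the proof of Proposition 2 bound $\hat z_\eta$, $y$, $u$, and $z$ in turn. ∎

## V. Concluding Remarks

An unknown parameter and an unmeasured state can each be harmless, yet together exclude every continuous finite-order controller. This persists when each model has a static stabilizer, a contracting observer, and an uclf or uccm. An output-feedback version of [1] must therefore restrict the plant or leave the class of Definition 1.

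The lower bounds use a signal chosen against the controller, and intervals during which the output is blind to the hidden state. They do not cover a single time dependence known in advance. The upper bound in Theorem 2 gives boundedness rather than convergence, and the gap of four states remains open.

## VI. Appendix

### A. Proof of Lemma 1

Lebesgue's covering theorem [14] states the following. If finitely many relatively open sets cover an $(N+1)$-cube and none meets two opposite faces, then some point belongs to at least $N+2$ of them.

For each integer $n\ge1$, cover $\mathbb R^N$ by open sets of diameter below $1/n$, with no point in more than $N+1$ of them. The connected components of their preimages under $F$ form an open cover of the cube with the same multiplicity bound. Some member of a finite subcover must then meet two opposite faces.

Its closure $\mathcal C_n$ is compact and connected, has diameter $\delta$ in the maximum norm, and satisfies $\operatorname{diam}F(\mathcal C_n)\le1/n$. A subsequence converges in the Hausdorff metric to a compact connected set $\mathcal C$ of diameter $\delta$, on which $F$ is constant. ∎

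### B. Proof of Theorem 2, Part 1

Write $y_j=y(j)$, $z_j=z(j)$, and $\gamma=\int_0^1a_3\in(0,\frac13)$. Integrating (10) over one period gives

$$\zeta_j=z_j+\Phi_j(\theta)+U_j-\theta k_j,\qquad z_{j+1}=\frac{\zeta_j}e,\qquad y_{j+1}=\frac{y_j+\gamma\zeta_j}e,\tag{11}$$

where

$$\Phi_j(\theta)=\int_0^1e^{s-\theta a_1}a_1w(j+s)\,ds,\quad U_j=\int_0^1e^sa_2u(j+s)\,ds,\quad k_j=\int_0^1e^sa_2\kappa(e^{-s}y_j)\,ds.$$

Whenever $|w|\le1$, the function $\Phi_j$ and all its derivatives have modulus at most $1$ on $[0,1]$.

*The signals.* Let $\delta=1/(N+1)$. For $v\in\mathbb R^{N+1}$ put $Q_v(a)=\sum_{l=0}^Nv_la^l$. Let $\Phi^v$ denote $\Phi_j$ for the signal $w=a_1Q_v(a_1)$. This signal takes values in $[0,1]$ when $v\in[0,\delta]^{N+1}$, and $\Phi^v$ is linear in $v$.

We claim that there is $c_2\in(0,1]$ such that, for every nondegenerate compact interval $J\subset[0,1]$,

$$\max_J|\Phi^v|\ge c_2|J|^N\qquad\text{whenever }|v|_\infty=\delta.\tag{12}$$

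Suppose the derivatives of $\Phi^v$ of orders $0,\dots,N$ all vanish at some $\theta$. A linear combination of them gives

$$\int_0^1e^{s-\theta a_1}a_1^2\,Q_v(a_1)^2\,ds=0,$$

so $v=0$. By compactness, the largest modulus of these derivatives is therefore bounded below, uniformly in $\theta\in[0,1]$ and $|v|_\infty=\delta$.

Expand at an endpoint of $J$ and use the equivalence of norms on polynomials of degree at most $N$. This yields $\max_J|\Phi^v|\ge c'|J|^N-|J|^{N+1}$ for a fixed $c'>0$. So (12) holds for $|J|\le c'/2$. Longer intervals are handled by passing to a subinterval and reducing $c_2$.

*The induction.* Put $r=1+\sqrt{N+1}\ge2$, so that

$$d_N=r^2,\qquad r^2(r-1)=r(N+r).$$

Fix a controller of order $N$ and assume no finite escape. Below, $c$ denotes positive constants that depend only on the plant and $N$. Take $K\ge1$ large, $|y_0|\ge K$, and $I_0=[0,1]$.

Suppose $I_j$ is unresolved at time $j$, with a common value $z_j$, and that $\epsilon=|I_j|$ satisfies $\epsilon|y_j|^r\ge K$. Then $|y_j|\ge1$. Since $k_j\ge c|y_j|^{r^2}$,

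$$k_j\epsilon\ge cK|y_j|\ge12\tag{13}$$

for $K$ large enough.

The output does not depend on $\theta$ or $v$ before time $j+\frac23$. Apply Lemma 1 to $v\mapsto\xi(j+\frac13)$. The signal vanishes during the rest of the period, so $U_j$ is the same for all $v\in\mathcal C$ and $\theta\in I_j$. Put

$$\zeta(\theta,v)=z_j+\Phi^v(\theta)+U_j-\theta k_j.$$

On one outer third of $I_j$,

$$|y_j+\gamma(z_j+U_j-\theta k_j)|\ge\gamma k_j\epsilon/6.$$

By (12), that third contains a point $\theta^*$ at which $\zeta(\theta^*,v')$ and $\zeta(\theta^*,v'')$ differ by at least $c_2(\epsilon/3)^N$. Let $\zeta^*$ be their midpoint. Choose a compact interval $I_{j+1}\subset I_j$ containing $\theta^*$, of length

$$\epsilon'=\frac{c_2(\epsilon/3)^N}{4k_j}\le\epsilon.$$

Since $|\partial\zeta/\partial\theta|\le2k_j$, the value $\zeta^*$ lies between $\zeta(\theta,v')$ and $\zeta(\theta,v'')$ for all $\theta\in I_{j+1}$. Connectedness gives $v^\theta\in\mathcal C$ with $\zeta(\theta,v^\theta)=\zeta^*$. With these signals, $I_{j+1}$ is unresolved at time $j+1$, and $z_{j+1}=\zeta^*/e$ is common.

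By (11) and (13), for $K$ large enough,

$$|y_{j+1}|\ge\frac\gamma e\Big(\frac{k_j\epsilon}6-1\Big)\ge\frac{\gamma k_j\epsilon}{12e}\ge2|y_j|,$$

$$\epsilon'|y_{j+1}|^r\ge c\,\epsilon^{N+r}k_j^{\,r-1}\ge c\,\big(\epsilon|y_j|^r\big)^{N+r}\ge K.$$

The requirements on $K$ do not depend on $j$, so the induction continues. Any $\theta\in\bigcap_jI_j$ has an admissible signal under which $|y_j|\to\infty$. ∎

### C. Proof of Theorem 2, Part 2

We may assume $d>1$.

*The controller.* During $[j,j+1)$, four states are held constant. They store $y_j$, $z_j$, and the endpoints of an interval $I_j\subset[0,1]$ containing $\theta$. Initially $I_0=[0,1]$, and the register for the unknown $z_0$ is zero. Let $\epsilon_j=|I_j|$, let $\hat\theta_j$ be the midpoint of $I_j$, and apply $u=\hat\theta_j\kappa(y)$. Thus $U_j=\hat\theta_jk_j$.

The other $N$ states start each period at zero and obey

$$\dot\psi_l=\frac{(-a_1)^l}{l!}\,e^{t-j-\hat\theta_ja_1}a_1w,\qquad 0\le l<N.$$

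At the end of the period, $P(\vartheta)=\sum_{l<N}\psi_l(\vartheta-\hat\theta_j)^l$ is a Taylor polynomial of $\Phi_j$, and $|P-\Phi_j|\le\epsilon_j^N$ on $I_j$.

At time $j+1$ the controller computes $k_j$ from $y_j$, and obtains $\zeta_j$ and $z_{j+1}$ from $y_j,y_{j+1}$ by (11). If $j=0$ or $|k_j|\epsilon_j\le1$, it keeps $I_{j+1}=I_j$. Otherwise it sets $\vartheta_0=\hat\theta_j$ and computes

$$\vartheta_{i+1}=\operatorname{proj}_{I_j}\Big(\hat\theta_j+\frac{z_j-\zeta_j+P(\vartheta_i)}{k_j}\Big),\qquad 0\le i\le N.$$

By (11), $\theta=\hat\theta_j+(z_j-\zeta_j+\Phi_j(\theta))/k_j$. Hence

$$|\vartheta_{i+1}-\theta|\le\frac{\epsilon_j^N+|\vartheta_i-\theta|}{|k_j|}.$$

Since $1/|k_j|\le\epsilon_j\le1$, induction gives $|\vartheta_i-\theta|\le(i+1)\epsilon_j^{i+1}$ for $i\le N$. Therefore $|\vartheta_{N+1}-\theta|\le(N+2)\epsilon_j^N/|k_j|$. The controller sets

$$I_{j+1}=I_j\cap[\vartheta_{N+1}-\rho,\ \vartheta_{N+1}+\rho],\qquad \rho=\frac{(N+2)\epsilon_j^N}{|k_j|}+\max\{0,\,2-|k_j|\epsilon_j\}.$$

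This interval contains $\theta$. The two update rules agree when $|k_j|\epsilon_j=1$, because then $\rho\ge1$. So the reset is continuous. It extends continuously to all controller states by first projecting the pair of endpoints onto the triangle of ordered pairs in $[0,1]^2$.

*Boundedness.* Solutions are global, since each phase of (10) is a linear equation with continuous forcing. Let $X_j=\max\{|y_j|,|z_j|\}$. By (11),

$$X_{j+1}\le\tfrac12X_j+1+|k_j|\epsilon_j.$$

We examine record times, a standard device in this area (see [13]). Suppose $S_j=\max\{8,X_0,\dots,X_j\}$ is unbounded. At every $j\ge1$ with $S_{j+1}>S_j$, we have $|k_j|\epsilon_j\ge S_{j+1}/4\ge2$. Consequently, for a constant $C'$,

$$S_{j+1}\le C'S_j^d\epsilon_j,\qquad \epsilon_{j+1}\le 8(N+2)\,\epsilon_j^{N+1}/S_{j+1}.$$

List these times as $j_1<j_2<\cdots$, and put $Y_i=\log S_{j_i}$ and $L_i=-\log\epsilon_{j_i}\ge0$. Between records, $S_j$ is constant and $\epsilon_j$ does not increase. So $Y_i\to\infty$ and

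$$Y_i<Y_{i+1}\le dY_i-L_i+O(1),\qquad L_{i+1}\ge(N+1)L_i+Y_{i+1}-O(1).$$

The first inequality gives $L_i/Y_i\le d-1+o(1)$. Let $q=\liminf L_i/Y_i$. Dividing the second inequality by $Y_{i+1}$ and using the first yields

$$q\ge1+\frac{(N+1)q}{d-q}.$$

Thus $q>1$, and

$$d\ge N+2+(q-1)+\frac{N+1}{q-1}\ge N+2+2\sqrt{N+1}=d_N,$$

a contradiction. So $X_j$ is bounded. Integrating over each phase then bounds $x$, $u$, and the controller state between the sampling times. ∎
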